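# Technical Note: Lower Bounds on the Cost of Coupling Constraints in the Small-Data, Large-Scale Optimization Regime

Claude

*Autonomous unpublished manuscript*

This note asks how the error of debiasing a linear program with $n$ Gaussian-corrupted objective coefficients depends on its number of constraints $m$, where $4\le m\le n$. For the one-parameter Bayes-inspired policy class, with no upper bound on the precisions, the minimax regret and uniform estimation error are both $\sqrt{mn}$ up to logarithms. When precisions and means are polynomially bounded, error $\sqrt n+m$ is attainable up to logarithms. The dependence on $m$ cannot be removed even for a single policy. For large $m$, we construct a program with unit precisions and bounded means on which every estimator of the true value of sample average approximation has worst-case error at least $m^{0.53}$ with constant probability.

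## 1. Introduction

In a technical note, Gupta, Huang, and Rusmevichientong (henceforth GHR) bound the error of the Stein correction of Gupta and Rusmevichientong (2021). Their proof replaces the random dual solution by the worst vector in $\mathbb R^m_+$, so the $m$ dual variables are charged as if they were $m$ extra tuning parameters. Even for a single policy, or for the one-parameter Bayes-inspired class, the resulting bound has order $m^{1/3}n^{2/3}$. (We ignore logarithms in this section.) The analysis of the Variance Gradient Correction also adds $m$ to the dimension of the policy class (Gupta, Huang, and Rusmevichientong, 2022, Assumption 4.6).

Part of the GHR bound is due to their low-order finite difference. Chen et al. (2025) remove this loss for separable threshold rules by using a sinc kernel. Combining a high-order correction with worst-case duals gives $\sqrt{mn}$. We know of no lower bound that accounts for the remaining factor $\sqrt m$. A lower bound built on a rich policy class would not do so, because the question is whether the constraints themselves create difficulty.

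We give two constructions showing that they do.

1. A single shrinkage parameter can steer the solution through exponentially many patterns. This forces regret $\sqrt{mn}$ for the Bayes-inspired class, so the worst-case dual is tight in the generality that GHR consider. The construction uses two exponentially large precisions.
2. With unit precisions and bounded means, a linear program can profit substantially from a signal that no test reliably detects. This rules out root-$n$ evaluation of sample average approximation (SAA), in the worst case, once $m\ge n^{0.95}$.

To show how close these bounds are to the truth, we also analyze the realized dual instead of the worst one. With polynomially bounded precisions and means, this gives error $\sqrt n+m$ for every constraint matrix.

## 2. Model Setup and Main Results

We work with the feasible linear program

$$\max_{x\in[0,1]^n}\ \mu^\top x\quad\text{s.t.}\quad \sum_{j=1}^n A_jx_j\le b, \tag{1}$$

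where $A_j,b\in\mathbb R^m$ and $1\le m\le n$. We observe independent $Z_j\sim\mathcal N(\mu_j,1/\nu_j)$. The precisions $\nu_j$ are known and are scaled so that $\nu_j\ge1$.

A policy is specified by Borel functions $f=(f_1,\dots,f_n)$, which may depend on fixed covariates. Its decision $x(f,Z)$ solves (1) with $f_j(Z_j)$ in place of $\mu_j$. Its dual solution is

$$\lambda(f,Z)\in\operatorname*{arg\,min}_{\lambda\ge0}\ b^\top\lambda+\sum_{j=1}^n\big(f_j(Z_j)-A_j^\top\lambda\big)^+. \tag{2}$$

In both problems we take the lexicographically smallest optimum. Let $x_j(f,z,\lambda)=\mathbb I\{f_j(z)\ge A_j^\top\lambda\}$. By complementary slackness, $x_j(f,Z)=x_j(f,Z_j,\lambda(f,Z))$ for every $j$ outside the set of ties $\mathcal T=\{j:f_j(Z_j)=A_j^\top\lambda(f,Z)\}$.

The *Bayes-inspired class* consists of the policies $x(\tau,Z)$, $\tau\ge0$, given by

$$f_j(z)=w_j(\tau)z,\qquad w_j(\tau)=\frac{(1+\tau)\nu_j}{\nu_j+\tau}.$$

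The policy $x(0,Z)$ is SAA. We measure the difficulty of this class by

$$\begin{aligned}
\mathrm{Err}(n,m,R)&=\sup_{A,b,\nu}\ \inf_{\hat U}\ \sup_\mu\ \mathbb E\sup_{\tau\ge0}\big|\hat U(\tau,Z)-\mu^\top x(\tau,Z)\big|,\\
\mathrm{Reg}(n,m,R)&=\sup_{A,b,\nu}\ \inf_{\hat\tau}\ \sup_\mu\ \mathbb E\Big[\sup_{\tau\ge0}\mu^\top x(\tau,Z)-\mu^\top x(\hat\tau(Z),Z)\Big].
\end{aligned}$$

The suprema are restricted to $\nu_j\le R$ and $|\mu_j|\le R$. The procedures $\hat U$ and $\hat\tau$ may use $(A,b,\nu)$. GHR impose no such upper bounds, which corresponds to $R=\infty$. Maximizing $\hat U$ over $\tau$ shows that $\mathrm{Reg}\le2\,\mathrm{Err}$.

Our upper bounds use a Stein correction of high order. Put $r=\lceil\log n\rceil$, $M=\sqrt{8\log n}$ and $h=1/(erM)$, and define

$$B^*(f,Z)=\sum_{j=1}^n\frac1{\sqrt{\nu_j}}\sum_{0<|l|\le r}a_l\,x_j\Big(f,Z_j+\frac{lh}{\sqrt{\nu_j}},\lambda(f,Z)\Big),\qquad a_l=\frac{(-1)^{l+1}(r!)^2}{hl\,(r-l)!\,(r+l)!}. \tag{3}$$

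The $a_l$ are the usual central difference weights. With $r=1$, this formula is the GHR correction.

### 2.1. Main Results

Throughout, $c$, $C$ and $n_0$ are positive universal constants, and $\lesssim$ hides a universal factor.

**Theorem 1 (One Tuning Parameter Can Cost as Much as $m$).** *Let $n\ge n_0$, $4\le m\le n$ and $n^5\le R\le\infty$. Then*

$$\mathrm{Reg}(n,m,R)\ge c\sqrt{n\min\{m,\log R\}}.$$

*The hard instance has $\|\mu\|_\infty\le1$, and all but two of its precisions equal one.*

The next result involves neither tuning nor large precisions.

**Theorem 2 (No Root-$n$ Evaluation of SAA).** *Let $n\ge m\ge n_0$. There is an instance of (1), with all $\nu_j=1$, on which every estimator $\hat U$ satisfies*

$$\sup_{\|\mu\|_\infty\le1}\mathbb P\big(|\hat U(Z)-\mu^\top x(0,Z)|\ge m^{0.53}\big)\ge c.$$

For the upper bounds we need one condition on a policy. Every Bayes-inspired policy satisfies it.

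**Assumption 1 (Atomless Costs).** *Every level set of every $f_j$ has Lebesgue measure zero.*

**Theorem 3 (Upper Bounds on Estimation Error).** *Let $n\ge n_0$.*

*(a) If $\mathcal F$ consists of $K$ policies satisfying Assumption 1, then for every instance and every $\mu$,*

$$\mathbb E\max_{f\in\mathcal F}\big|Z^\top x(f,Z)-B^*(f,Z)-\mu^\top x(f,Z)\big|\le C\big(\sqrt{n\log(2K)}+m\big)\log^2n.$$

*(b) If $n^5\le R\le\infty$, then $\mathrm{Err}(n,m,R)\le C\big(\sqrt{n\min\{m,\log R\}}+m\big)\log^{5/2}n$.*

**Corollary 1 (Minimax Rate of the Bayes-Inspired Class).** *Under the conditions of Theorem 1, suppose that $m\le\sqrt{n\log R}$. Then $\mathrm{Reg}$ and $\mathrm{Err}$ both have order $\sqrt{n\min\{m,\log R\}}$, up to a factor $\log^{5/2}n$. For $R=\infty$, this rate is $\sqrt{mn}$ for all $4\le m\le n$.*

*Proof.* The hypotheses give $m\le\sqrt{n\min\{m,\log R\}}$. Combine Theorems 1 and 3(b) with $\mathrm{Reg}\le2\,\mathrm{Err}$. □

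## 3. Proof of Theorem 1

We use a version of the cube of Klee and Minty (1972). With $y_0=0$, let

$$Q_k=\{y\in\mathbb R^k:\ y_{i-1}/2\le y_i\le1-y_{i-1}/2,\ i=1,\dots,k\}\subseteq[0,1]^k,$$

and set

$$\ell_t(y)=ty_k+\sum_{i<k}4^{i-k}y_i,\qquad F_k(t)=\max_{y\in Q_k}\ell_t(y).$$

Exponentially long parametric solution paths go back to Murty (1980). Gärtner et al. (2013) exhibit one on the Klee–Minty cube, and Gärtner, Jaggi, and Maria (2012) construct one for a regularization problem. Lemma 1 below gives the quantitative form that we need.

*Proof of Theorem 1.* If $R=\infty$, replace it by $\max\{n^5,e^m\}$. Set

$$\rho=R^{1/4},\qquad k=\min\big\{\lfloor m/2\rfloor-1,\ \lfloor(\log_2R)/16\rfloor\big\},\qquad q=\lfloor(n-2)/k\rfloor.$$

For large $n$ we have $k\gtrsim\min\{m,\log R\}$, $4^k\le\sqrt\rho$ and $\rho\ge4n$.

*The instance.* Choose disjoint blocks $J_1,\dots,J_k$ of $q$ variables each, and two further variables $x_+$ and $x_-$. Let $y_i(x)$ be the average of $x$ over $J_i$. Impose the $2k+2\le m$ constraints

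$$y(x)\in Q_k,\qquad x_\pm\le\tfrac12+\tfrac14\ell_{\pm1}(y(x)).$$

The bounds on $x_\pm$ lie in $[1/6,5/6]$. Take $(\mu_+,\nu_+)=(1/\rho,\rho^4)$ and $(\mu_-,\nu_-)=(1,\rho^2)$, and let all other precisions be one.

Draw $\omega$ uniformly from $\{\pm1\}^k$, and put $\mu_j=\delta\omega_i$ on $J_i$, where $\delta=1/(4\sqrt q)$. Unused variables have mean zero. Then

$$\mu^\top x=q\delta\sum_i\omega_i\big(y_i(x)-\tfrac12\big)+\frac{q\delta}2\sum_i\omega_i+(\mu_+x_++\mu_-x_-), \tag{4}$$

and the last term lies in $[0,2]$.

*The oracle.* Fix $\omega$, and take $t=t^\omega$ and $y^\omega$ from Lemma 1(b). Let $\alpha_\pm=w_\pm(\tau)\mu_\pm$. The ratio

$$\frac{\alpha_+}{\alpha_-}=\rho\,\frac{\rho^2+\tau}{\rho^4+\tau}$$

is below $2/\rho$ at $\tau=\rho^2$ and tends to $\rho$ as $\tau\to\infty$. Since $(1+t)/(1-t)\in[2^{-k-1},2^{k+1}]$, some $\tau^\omega\ge\rho^2$ makes the ratio equal to $(1+t)/(1-t)$. At this value, $\alpha_-\ge\rho^2/2$.

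After division by $\alpha_++\alpha_-$, the objective of policy $\tau^\omega$ is

$$\frac{1+t}2x_++\frac{1-t}2x_-+\zeta^\top x,\qquad\text{where}\quad\mathbb E\|\zeta\|_1\le\frac1\rho+\frac{4n}{\rho^2}\le\frac2\rho.$$

Here we used $\mu_\pm\sqrt{\nu_\pm}=\rho$, and $\mathbb E|Z_j|\le2$ for the other variables.

The first two terms sum to at most $\frac12+\frac14\ell_t(y(x))$, and their maximum over the feasible region is $\frac12+\frac14F_k(t)$. Hence $y=y(x(\tau^\omega,Z))$ satisfies $F_k(t)-\ell_t(y)\le4\|\zeta\|_1$. Lemma 1(b) gives

$$\mathbb E\|y-y^\omega\|_\infty\le8\cdot4^k/\rho\le0.01.$$

Averaging over $\omega$ and using the last part of Lemma 1(b), we obtain $\mathbb E[\omega_i(y_i-\frac12)]\ge0.24$ for each $i$.

*The learner.* We have $\mathbb E[\omega_i\mid Z]=\tanh(\delta\sum_{j\in J_i}Z_j)$, and the argument of $\tanh$ has second moment $1/16+1/256$. Thus every data-driven $\hat x\in[0,1]^n$ satisfies

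$$\mathbb E\big[\omega_i(y_i(\hat x)-\tfrac12)\big]\le\tfrac12\,\mathbb E\big|\mathbb E[\omega_i\mid Z]\big|\le0.13.$$

By (4), the average regret is at least $0.11\,kq\delta-2\gtrsim\sqrt{kn}$. □

It remains to prove the lemma. Part (a) will be used in the next section.

**Lemma 1 (The Cube and the Tent Map).**

*(a) $F_k$ is convex, nonnegative and nondecreasing. For $|t|\le1$, we have $0\le(1+t)^2/4-F_k(t)\le4^{-k}$.*

*(b) For each $\omega\in\{\pm1\}^k$ there are $y^\omega\in Q_k$ and $t^\omega$, with $|t^\omega|\le1-2^{-k}$, such that*

$$\|y-y^\omega\|_\infty\le4^k\big(F_k(t^\omega)-\ell_{t^\omega}(y)\big)\quad\text{for all }y\in Q_k.$$

*If $\omega$ is uniform, then $\mathbb E[\omega_i(y^\omega_i-\frac12)]\ge\frac14$ for each $i$.*

*Proof.* Put $t_k=t$ and $t_{i-1}=1-2|t_i|$. Define the slack $s_i$ as $1-y_{i-1}/2-y_i$ if $t_i\ge0$, and as $y_i-y_{i-1}/2$ otherwise. In both cases,

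$$t_iy_i+\tfrac14y_{i-1}=t_i^+-|t_i|s_i+\tfrac14t_{i-1}y_{i-1}.$$

Telescope this identity. Since some point of $Q_k$ has all $s_i=0$, we get

$$F_k(t)=\sum_{i=1}^k4^{i-k}t_i^+,\qquad F_k(t)-\ell_t(y)=\sum_{i=1}^k4^{i-k}|t_i|s_i. \tag{5}$$

For (a), $F_k$ is a maximum of affine functions with nonnegative slopes, and it is nonnegative by (5). The approximation follows by iterating $(1+t_i)^2/4=t_i^++\frac14(1+t_{i-1})^2/4$ and noting that $|t_0|\le1$.

For (b), start from $t_0=0$, set $t_i=\omega_i(1-t_{i-1})/2$, and let $t^\omega=t_k$. By induction, $2^{-i}\le|t_i|\le1-2^{-i}$. Let $y^\omega$ be the point with zero slacks. Then $|y_i-y_i^\omega|\le s_i+\frac12|y_{i-1}-y^\omega_{i-1}|$, so $\|y-y^\omega\|_\infty\le\sum_is_i$. The stated inequality follows from (5).

Finally, $y_i^\omega=\frac12+\omega_i(1-y^\omega_{i-1})/2$. This gives $\mathbb Ey^\omega_{i-1}\le\frac12$, and hence the last claim. □

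## 4. Proof of Theorem 2

We first describe a random signal. Take a complete binary tree with $N=2^k$ leaves, and set

$$p=2.09^{-1/2},\qquad\beta=\sqrt{\log1.09},\qquad\Lambda=\frac{2.18}{2.09},\qquad\Gamma=\Lambda^k\ge N^{0.0608}.$$

Declare each internal node open independently with probability $p$. Let $S$ be the set of leaves whose ancestors are all open, and let $\theta=\beta\mathbf 1_S$.

Under $\mathbb P_1$, let $Y\sim\mathcal N(\theta,I)$ given $\theta$. Under $\mathbb P_0$, let $Y\sim\mathcal N(0,I)$. The likelihood ratio of $Y$ and its logarithm are

$$L(y)=\mathbb E_\theta\exp\big(\theta^\top y-\|\theta\|^2/2\big),\qquad\Psi=\log L.$$

One computes $L$ by placing $e^{\beta y_j-\beta^2/2}$ at leaf $j$ and applying

$$L_{\rm parent}=1-p+p\,L_{\rm left}L_{\rm right}. \tag{6}$$

This is the hierarchical pinning recursion of Derrida, Hakim, and Vannimenus (1992). See Giacomin, Lacoin, and Toninelli (2010) for its variance recursion. Our parameters place the variance at an unstable fixed point. As a result, $L$ stays bounded in $L^2$ while its gradient grows polynomially. We build a linear program whose SAA solution encodes $\nabla\Psi$.

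*Proof of Theorem 2.* Let $\mathcal Q$ be the polytope of Lemma 3 below, with points $(g,s,u)$. Let $H=H_0D$, where $H_0$ is the orthogonal Sylvester–Hadamard matrix of order $N$ and $D$ is a diagonal sign matrix chosen later. Put $\gamma=\sqrt{N/\Gamma}/\log N$, and choose $\epsilon>0$ so that $\epsilon\|u\|_1\le N^{-6}$ on $\mathcal Q$.

*The instance.* The feasible region consists of the points of the unit cube of the form

$$x^1=\tfrac12\mathbf 1+\gamma Hg,\qquad x^2=\Big(\frac12-\frac{\gamma s}N\Big)\mathbf 1,\qquad x^3=\tfrac12\mathbf 1+\epsilon u,\qquad(g,s,u)\in\mathcal Q,$$

where $x^1,x^2\in\mathbb R^N$. This uses $O(N\log^2N)$ variables and constraints. Choose $N$ of order $m/\log^2m$ so that both counts are at most $m$. The remaining variables appear in no coupling constraint.

Set $\mu^2=\mathbf 1$. Set $\mu^1=H\theta$ under $\mathbb P_1$ and $\mu^1=0$ under $\mathbb P_0$. All other means are zero. With $Y=H^\top Z^1$, the likelihood ratio of the full data is $L(Y)$.

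Let $\bar Z=\mathbf 1^\top Z^2/N\sim\mathcal N(1,1/N)$. Up to terms that do not involve $(g,s,u)$, the SAA objective is

$$\gamma\bar Z\,\big(g^\top Y/\bar Z-s\big)+\epsilon\,u^\top Z^3. \tag{7}$$

*A good event.* With $c_0$ and $C_0$ from Lemma 2 below, let $\mathcal A$ be the set of pairs $(\theta,y)$ satisfying

$$\theta^\top\nabla\Psi(y)\ge c_0\Gamma,\quad\|\nabla\Psi(y)\|^2\le C_0\Gamma,\quad\|y\|\le2\sqrt N,\quad\|\theta\|_1\le\sqrt N,\quad\gamma\|H\nabla\Psi(y)\|_\infty\le\tfrac14.$$

Under $\mathbb P_1$, the pair $(\theta,Y)$ meets the first two conditions with probability at least $c_0$. The third and fourth fail with probability $o(1)$, because $\beta<0.3$ and $\mathbb E\|\theta\|_1=\beta(2p)^k=o(\sqrt N)$.

Suppose that $D$ is uniformly random and the second condition holds. By Hoeffding's inequality, the fifth then fails with probability at most $2N\exp(-\log^2N/(32C_0))=o(1)$. We can therefore fix $D$ so that $\mathbb P_1((\theta,Y)\in\mathcal A)\ge c_0/2$.

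For $|a-1|\le1/2$, the Kullback–Leibler divergence between $\mathcal N(\theta/a,I/a^2)$ and $\mathcal N(\theta,I)$ is $O(N(a-1)^2)$. By Pinsker's inequality, there is a constant $c_1>0$ such that $\mathbb P_1((\theta,Y/a)\in\mathcal A)\ge c_0/4$ whenever $|a-1|\le c_1/\sqrt N$. By independence, the event

$$\mathcal B=\big\{(\theta,Y/\bar Z)\in\mathcal A,\ \ |\bar Z-1|\le c_1/\sqrt N,\ \ \|Z^3\|_\infty\le N\big\}$$

has $\mathbb P_1$-probability at least some universal $c_2>0$. On $\mathcal B$ we have $\|\mu\|_\infty\le1$, since $\|H\theta\|_\infty\le\|\theta\|_1/\sqrt N$.

*The value of SAA.* On $\mathcal B$, maximize (7) over $\mathcal Q$, ignoring the unit cube. The last term of (7) is at most $N^{-5}$ in absolute value, and $\gamma\bar Z\ge2$. So the maximizer is $N^{-5}$-optimal in Lemma 3 at $y=Y/\bar Z$. That lemma yields

$$\|g-\nabla\Psi(y)\|\le\frac1N,\qquad\gamma\|Hg\|_\infty\le\frac14+\frac\gamma N,\qquad\frac{\gamma|s|}N\lesssim\frac1{\log N}.$$

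For large $N$, the corresponding $x$ lies in the unit cube. Thus the instance is feasible, and on $\mathcal B$ this $x$ is the almost surely unique SAA solution.

Let $U=\mu^\top x(0,Z)-\mathbf 1^\top x^2(0,Z)$. Under $\mathbb P_0$ we have $U=0$. Under $\mathbb P_1$, the identity $\mathbf 1^\top H_0=(\sqrt N,0,\dots,0)$ gives, on $\mathcal B$,

$$U=\tfrac12\mathbf 1^\top H\theta+\gamma\,\theta^\top g\ \ge\ \gamma(c_0\Gamma-1)-\sqrt N\ >\ 2\Delta,\qquad\text{where }\Delta=\frac{c_0\gamma\Gamma}4.$$

*Testing.* Let $\pi$ be the supremum, over $\|\mu\|_\infty\le1$, of the probability that $\hat U$ errs by at least $\Delta$. Put $\tilde U=\hat U-\mathbf 1^\top x^2(0,Z)$, which is a function of the data. Then $\mathbb P_0(\tilde U\ge\Delta)\le\pi$. Since $\mathbb E_0L^2=1.09$, the Cauchy–Schwarz inequality gives

$$c_2\le\mathbb P_1(\tilde U\ge\Delta)+\mathbb P_1\big(\mathcal B\cap\{\tilde U<\Delta\}\big)\le\sqrt{1.09\,\pi}+\pi.$$

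Hence $\pi$ is bounded below by a universal constant. Finally, $\Delta\gtrsim N^{0.5304}/\log N$, so $\Delta\ge m^{0.53}$ for large $m$. □

We now supply the two lemmas.

**Lemma 2 (A Hidden Signal Aligned with the Gradient).** *We have $\mathbb E_0L^2=1.09$. There are universal $c_0,C_0>0$ such that, for all $k\ge1$,*

$$\mathbb P_1\big(\theta^\top\nabla\Psi(Y)\ge c_0\Gamma,\ \ \|\nabla\Psi(Y)\|^2\le C_0\Gamma\big)\ge c_0.$$

*Proof.* For the moment, let $\beta$ vary. Let $v_i$ and $\kappa_i$ be the second and third central moments, under $\mathbb P_0$, of the variable in (6) at height $i$. Its mean is one. Direct expansion gives $v_0=e^{\beta^2}-1$, $\kappa_0=3v_0^2+v_0^3$, and

$$v_{i+1}=p^2(2v_i+v_i^2),\qquad\kappa_{i+1}=p^3\big(\kappa_i^2+(2+6v_i)\kappa_i+6v_i^2\big).$$

The first map fixes $0.09$ and has derivative $\Lambda$ there. At our value of $\beta$, therefore, $v_k=0.09$ and $dv_k/d(\beta^2)=1.09\,\Gamma$.

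Next consider the parameter $\tilde\beta$ for which $v_0=0.09+10^{-3}/\Gamma$. It satisfies $\tilde\beta^2\ge\beta^2+1/(2000\Gamma)$. The differences $d_i=v_i-0.09$ obey $d_{i+1}\le\Lambda d_i(1+d_i)$. Since $0.002/(\Lambda-1)<\log2$, induction gives

$$d_i\le\Lambda^id_0\exp\Big(\sum_{l<i}d_l\Big)\le2\Lambda^id_0\le0.002\qquad(i\le k).$$

Thus $v_i\le0.092$. It follows that $0\le\kappa_i\le0.2$ for all $i\le k$, because $p^{-3}>3.02$ and

$$0.2^2+2.552\cdot0.2+6\cdot0.092^2<0.602<3.02\cdot0.2.$$

Let $S_1,S_2,S_3$ be independent copies of $S$. Write $O_{ab}=|S_a\cap S_b|$ and $O=O_{12}+O_{13}+O_{23}$. For any $\beta$, Gaussian integration gives $\mathbb E_0L^2=\mathbb Ee^{\beta^2O_{12}}$ and $\mathbb E_0L^3=\mathbb Ee^{\beta^2O}$. The bounds at $\tilde\beta$ show that $\mathbb Ee^{\tilde\beta^2O}=1+3v_k+\kappa_k\le2$. Returning to our value of $\beta$, we conclude that

$$\mathbb E\big[Oe^{\beta^2O}\big]\lesssim\Gamma,\qquad\mathbb E\big[O^2e^{\beta^2O}\big]\lesssim\Gamma^2.$$

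Let $T=\theta^\top\nabla L(Y)\ge0$. Gaussian integration also gives

$$\begin{aligned}
\mathbb E_1T&=\beta^2\,\mathbb E\big[O_{12}e^{\beta^2O_{12}}\big]=1.09\,\beta^2\Gamma,\\
\mathbb E_1T^2&=\beta^4\,\mathbb E\big[O_{12}O_{13}e^{\beta^2O}\big]\lesssim\Gamma^2,\\
\mathbb E_1\|\nabla L\|^2&=\beta^2\,\mathbb E\big[O_{23}e^{\beta^2O}\big]\lesssim\Gamma.
\end{aligned}$$

By the Paley–Zygmund inequality, $T\ge\mathbb E_1T/2$ with probability bounded below. Moreover, $\mathbb E_1L=1.09$. By Markov's inequality, for a large constant $C$ we keep half of that probability when we also require $L\le C$ and $\|\nabla L\|^2\le C\Gamma$. The claim follows from $\nabla\Psi=\nabla L/L$ and $L\ge1-p$. □

The next proof follows the approach to compact polyhedral approximation of Ben-Tal and Nemirovski (2001). Approximating a square with tent maps also appears in Yarotsky (2017).

**Lemma 3 (A Small Linear Program for $\nabla\Psi$).** *For $N\ge16$, there is a polytope $\mathcal Q$ of points $(g,s,u)$, with $g\in\mathbb R^N$ and $s\in\mathbb R$, that is described by $O(N\log^2N)$ variables and inequalities and has the following property. For every $y\in\mathbb R^N$, each $N^{-5}$-optimal solution of $\max_{\mathcal Q}(g^\top y-s)$ satisfies*

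$$\|g-\nabla\Psi(y)\|\le1/N,\qquad|s|\le\|g\|\,\|y\|+2.$$

*Proof.* Say that a convex function has *size* $d$ if its epigraph is the projection of a polyhedron with at most $d$ variables and inequalities. Sizes add, up to a constant, under sums and under composition with a nondecreasing outer function.

Let $J=6k$. By linear programming duality, $F_J$ has size $O(J)$. By Lemma 1(a), the map $a\mapsto F_J(2a-1)$ sends $[0,1]$ to itself and underestimates $a^2$ by at most $4^{-J}$.

For $t\le0$, apply this map $J$ times to $(1+t/2^J)^+$, and call the result $E(t)$. Exact squaring would underestimate $e^t$ by at most $2^{-J}$. Each step at most doubles the accumulated approximation error, so

$$e^t-2^{1-J}\le E(t)\le e^t.$$

The function $E$ is convex and nondecreasing, and has size $O(J^2)$. The same is then true of

$$\tilde\phi(t)=\min\{a\ge t^+:\ E(-a)+E(t-a)\le1\}.$$

Let $\phi(t)=\log(1+e^t)$. The point $a=\phi(t)$ is feasible, and every feasible $a$ has $e^{-a}(1+e^t)\le1+2^{2-J}$. Hence $|\tilde\phi-\phi|\le2^{2-J}$ on $\mathbb R$.

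In logarithms, (6) reads

$$\Psi_{\rm parent}=\log(1-p)+\phi\Big(\Psi_{\rm left}+\Psi_{\rm right}+\log\frac p{1-p}\Big).$$

Replace $\phi$ by $\tilde\phi$ at every node. The resulting function $\tilde\Psi$ has size $O(NJ^2)$. Since $\phi$ is 1-Lipschitz, $|\tilde\Psi-\Psi|\le4N^{-5}$.

Now $\tilde\Psi(y)$ is the value of a linear minimization problem in which $y$ appears only in the right-hand side. Its dual maximizes $g^\top y-s$, where $g$ and $s$ are linear in a dual vector $u\ge0$. Restricting $u$ to a box that contains all vertices gives $\mathcal Q$.

Let $(g,s,u)$ be $N^{-5}$-optimal at $y$. Then

$$g^\top y-s\ge\Psi(y)-5N^{-5},\qquad g^\top y'-s\le\Psi(y')+4N^{-5}\quad\text{for all }y'.$$

The Hessian of $\Psi$ is the posterior covariance of $\theta$, so its norm is at most $N$. Take $y'=y+N^{-3}v$ for a unit vector $v$ and subtract. This gives $(g-\nabla\Psi(y))^\top v\le9.5N^{-2}\le1/N$. The bound on $s$ follows from the same two inequalities with $y'=0$, because $\Psi(0)\le0$ and $\Psi\ge\log(1-p)>-1.2$. □

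## 5. Proof of Theorem 3

Write $\xi_j=\sqrt{\nu_j}(Z_j-\mu_j)$ and $\mathcal E=\{\|\xi\|_\infty\le M\}$, so that $\mathbb P(\mathcal E^c)\le2n^{-3}$. Since $|a_l|\le1/(h|l|)$, we have $\sum_l|a_l|\lesssim\log^2n$. Every error considered below is at most $\|\xi\|_1+n\sum_l|a_l|$. By the Cauchy–Schwarz inequality, an event of probability $O(n^{-3})$ contributes $O(1)$ to its expectation.

*Proof of Theorem 3.* Let $e_\delta(z)=e^{\delta z-\delta^2/2}$, whose derivative in $\delta$ at zero is $z$. If $|z|\le M$, then $|e_\delta(z)|\le e^3$ for all complex $|\delta|\le2/M$. The remainder formula for central differences and Cauchy's estimate give

$$\Big|z-\sum_la_le_{lh}(z)\Big|\le(r!)^2h^{2r}\cdot e^3M^{2r+1}\le e^3Mn^{-2}. \tag{8}$$

Let $c_j(z)=f_j(\mu_j+z/\sqrt{\nu_j})$ and $\chi(z)=\mathbb I\{|z|\le M+1\}$. For $|\delta|\le rh$, define

$$G_j(z,t)=e_\delta(z)\chi(z-\delta)\,\mathbb I\{c_j(z)\ge t\}-\chi(z)\,\mathbb I\{c_j(z+\delta)\ge t\},$$

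$$S_\delta(f,\lambda)=\sum_j\nu_j^{-1/2}G_j(\xi_j,A_j^\top\lambda).$$

Each $G_j$ is bounded by a universal constant. For fixed $t$, it has mean zero by the shift identity

$$\mathbb E[e_\delta(\xi_j)\psi(\xi_j)]=\mathbb E\psi(\xi_j+\delta). \tag{9}$$

On $\mathcal E$, all factors $\chi$ equal one. By (8) and complementary slackness,

$$\big|(Z-\mu)^\top x(f,Z)-B^*(f,Z)\big|\le\sum_l|a_l|\,\big|S_{lh}(f,\lambda(f,Z))\big|+M|\mathcal T|+\frac{e^3M}n. \tag{10}$$

Part (a) now follows from Lemmas 4 and 5 below.

*Part (b) when $m\le\log R$.* Here we use the worst-case argument of GHR. For any $\tau$, the vector $Z_{\mathcal T}$ lies in the image of the smooth map $(\tau,\lambda)\mapsto(A_j^\top\lambda/w_j(\tau))_{j\in\mathcal T}$. This image is a null set when $|\mathcal T|\ge m+2$. So almost surely $|\mathcal T|\le m+1$ for all $\tau$.

The indicators in $G_j$ threshold the function $(1+\tau)\nu z-(\nu+\tau)A^\top\lambda$ of $(z,\nu,A)$. These functions lie in a vector space of dimension $2m+1$. By Sauer's lemma, the vector of summands of $S_\delta$ takes at most $(2n+1)^{2m+1}$ values as $(\tau,\lambda)$ varies. Symmetrization and the sub-Gaussian maximal inequality give $\mathbb E\sup_{\tau,\lambda}|S_\delta|\lesssim\sqrt{mn\log n}$. Substituting into (10) proves the claim.

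*Part (b) when $m>\log R$.* Let $K=\lceil R^9\rceil$, and use the grid $1/(1+\tau)\in\{1/K,2/K,\dots,1\}$. Each $w_j$ is at least one and is $R^2$-Lipschitz in $1/(1+\tau)$. On $\mathcal E$ we have $|Z_j|\le2R$. Hence the cost vector at any $\tau$ is within $\eta=2R^3/K$, in the maximum norm, of the cost vector at the nearest grid point.

At a grid point with costs $c$ and dual $\lambda$, call an index $j\notin\mathcal T$ *close* if $|\xi_j|\le M$ and $|c_j-A_j^\top\lambda|\le n\eta$. By Lemma 4, the $\xi_j$ with $j\notin\mathcal T$ are conditionally independent normals truncated to half-lines. By the Mills ratio bound, their densities on $[-M,M]$ are at most $M+1$. The probability that some grid point has two close indices is therefore at most

$$K\big(n^2\eta\sqrt R\,(M+1)\big)^2\le K(R\eta)^2\le4/R.$$

Suppose that this does not happen and that $\mathcal E$ holds. Let $x'=x(\tau,Z)$, and let $x$ be the solution at the nearest grid point. Complementary slackness and the optimality of $x'$ give

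$$\sum_j|c_j-A_j^\top\lambda|\,|x_j-x_j'|\le c^\top(x-x')\le n\eta.$$

Indices that are neither tied nor close thus contribute at most one to $\|x-x'\|_1$. So $\|x-x'\|_1\le m+2$.

Define $\hat U(\tau,Z)$ as $Z^\top x'$ minus the correction $B^*$ at the grid point. Its error differs from the error at the grid point by at most $(m+2)M$. Applying part (a) to the grid completes the proof. □

The first remaining lemma uses a conditioning device from the average-case analysis of integer programs (Dyer and Frieze, 1989; Borst et al., 2023).

**Lemma 4 (Independence Given the Dual).** *Let $f$ satisfy Assumption 1. Write $\lambda=\lambda(f,Z)$ and $\sigma_j=\operatorname{sign}(f_j(Z_j)-A_j^\top\lambda)$. Then $|\mathcal T|\le m$ almost surely. Given $(\lambda,\sigma,Z_{\mathcal T})$, the variables $Z_j$ with $j\notin\mathcal T$ are independent. Each has its original law conditioned on $\{z:\operatorname{sign}(f_j(z)-A_j^\top\lambda)=\sigma_j\}$.*

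*Proof.* Any $m+1$ columns of $A$ satisfy a fixed nontrivial linear relation. If their indices were all tied, the independent atomless variables $f_j(Z_j)$ would satisfy the same relation. This has probability zero.

Now fix $\sigma$, and hence $\mathcal T$, and fix $Z_{\mathcal T}$. The vector $\lambda$ is uniquely determined by the tie equations together with its zero coordinates. Otherwise the dual objective would be affine, and hence constant, on a feasible segment centered at $\lambda$, contradicting lexicographic minimality. So there are finitely many candidates for $\lambda$, each determined by $Z_{\mathcal T}$.

For a candidate $\lambda'$, the values of $(Z_j)_{j\notin\mathcal T}$ that have the prescribed signs form a product set. On this set, the dual objectives at any two data points differ by a constant near $\lambda'$. By convexity, being the lexicographically smallest minimizer is a local property. Thus $\lambda(f,Z)=\lambda'$ either on the whole product set or nowhere on it. Fubini's theorem gives the claim. □

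**Lemma 5 (Concentration at the Realized Dual).** *For $\mathcal F$ as in Theorem 3(a) and $|\delta|\le rh$,*

$$\mathbb E\max_{f\in\mathcal F}\big|S_\delta(f,\lambda(f,Z))\big|\lesssim\sqrt{n\log(2K)}+m.$$

*Proof.* We compare $G_j$ with a bounded function that involves no threshold:

$$\bar G_j(z)=e_\delta(z)\chi(z-\delta)\,\mathbb I\{c_j(z)\ge c_j(z-\delta)\}-\chi(z)\,\mathbb I\{c_j(z+\delta)\ge c_j(z)\}.$$

It has mean zero by (9). Let $X=c_j(\xi_j)$ and $X'=c_j(\xi_j+\delta)$. For every fixed $t$, (9) also gives

$$\begin{aligned}
\mathbb E\big[\bar G_j(\xi_j)\,\mathbb I\{X<t\}\big]&=\mathbb E\big[\chi(\xi_j)\,\mathbb I\{X\le X'\}\big(\mathbb I\{X'<t\}-\mathbb I\{X<t\}\big)\big]\\
&=-\mathbb E\big[\chi(\xi_j)\,\mathbb I\{X<t\le X'\}\big]\\
&=\mathbb E\big[G_j(\xi_j,t)\,\mathbb I\{X<t\}\big].
\end{aligned}$$

Thus $G_j(\xi_j,t)-\bar G_j(\xi_j)$ has mean zero on $\{X<t\}$. Its overall mean is zero and $X$ has no atoms, so it also has mean zero on $\{X>t\}$.

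At $\lambda=\lambda(f,Z)$, write

$$S_\delta(f,\lambda)=\sum_j\frac{\bar G_j(\xi_j)}{\sqrt{\nu_j}}+\sum_{j\notin\mathcal T}\frac{G_j(\xi_j,A_j^\top\lambda)-\bar G_j(\xi_j)}{\sqrt{\nu_j}}+O(m).$$

The first sum has independent, bounded, centered terms. By Lemma 4, so does the second, conditionally on $(\lambda,\sigma,Z_{\mathcal T})$. By Hoeffding's lemma, each sum is sub-Gaussian with variance proxy $O(n)$. The maximal inequality over $\mathcal F$ finishes the proof. □

## 6. Comparison to Gupta, Huang, and Rusmevichientong

### 6.1. Specializing to Their Setting

GHR assume that the columns of $A$ are in general position. Theorems 1 and 2 survive this requirement. Replace $b$ by $b+\varepsilon\mathbf 1$, and perturb each entry of $A$ generically by at most $\varepsilon/n$. The new region contains the old one and converges to it as $\varepsilon\to0$, so every almost surely unique solution converges almost surely. Both proofs use only finitely many values of $\mu$ and $\tau$. Their conclusions therefore hold for small $\varepsilon$.

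The GHR correction and (3) see the constraints only through the thresholds $A_j^\top\lambda$. For estimators of this kind, the term $m$ in Theorem 3(a) is necessary.

**Proposition 1 (Limit of Threshold-Based Corrections).** *Let $n\ge m\ge n_0$ and let all $\nu_j=1$. Let $\hat U$ be a function of $(Z,\ x(0,Z),\ A^\top\lambda(0,Z))$ that does not otherwise depend on $(A,b)$. Then $\mathbb E|\hat U-\mu^\top x(0,Z)|\ge cm$ for some instance and some $\mu\in\mathbb R^n$.*

*Proof.* Let $q=\lfloor(m-1)/2\rfloor$. Give the variables $x_1,\dots,x_q$ independent uniform means $\mu_j=\pm1$. Give a further variable $x_0$ a large mean $\mu_0$, and give all others mean zero. Independently, draw $u$ uniformly from $[1/4,3/4]$ and draw independent $\vartheta_j$ with

$$\mathbb P(\vartheta_j<z)=\frac1{1+e^{-2z}}=\mathbb P(\mu_j=1\mid Z_j=z).$$

Consider two random instances:

- (I) $x_j=\frac12+\mu_j/4$ for $1\le j\le q$, and $x_0\le u$.
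- (II) $\frac14\le x_j\le\frac34$ for $1\le j\le q$, and $x_0\le u-\mu_0^{-1}\sum_j\vartheta_jx_j$.

Let $\mu_0\to\infty$, and condition on $\|\vartheta\|_1<\mu_0/8$, an event whose probability tends to one. With probability tending to one, $x_0$ equals its upper bound in both instances, and in (II) we have $x_j=\frac14+\frac12\mathbb I\{Z_j>\vartheta_j\}$. The uniform variable $u$ masks the vanishing shift in $x_0$. Hence the total variation distance between the two laws of $(Z,x)$ tends to zero.

The variables $x_0,\dots,x_q$ are fractional, so $A_j^\top\lambda=Z_j$ for them. For all other variables, $A_j^\top\lambda=0$. The thresholds therefore add no information.

However, $\mu^\top x-\mu_0x_0$ concentrates within $O(\sqrt q)$ of $q/4$ in (I), and within $O(\sqrt q)$ of $(q/4)\,\mathbb E\tanh^2Z_1$ in (II). Since $\mathbb E\tanh^2Z_1<1$, the estimator errs by $\Omega(q)$ with probability at least $1/3$ under one of the two laws. □

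### 6.2. Rates of Convergence

The table compares estimation errors for large $n$ and $4\le m\le n$, with logarithms omitted. The lower bounds apply to all estimators.

| Policies | GHR | Upper bound here | Lower bound here |
|---|---|---|---|
| Bayes-inspired, $R=\infty$ | $m^{1/3}n^{2/3}$ | $\sqrt{mn}$ | $\sqrt{mn}$ |
| Bayes-inspired, $n^5\le R\le n^{O(1)}$ | $m^{1/3}n^{2/3}$ | $\sqrt n+m$ | $\sqrt n+m^{0.53}$ |
| SAA alone | $m^{1/3}n^{2/3}$ | $\sqrt n+m$ | $\sqrt n+m^{0.53}$ |

The lower bound $\sqrt n$ in the last row is elementary: the constraint $\sum_jx_j\ge n$ reduces the task to estimating $\sum_j\mu_j$.

For the Bayes-inspired class, GHR obtain regret $o(n)$ when $m=o(n/\log^{3/2}n)$. Theorem 1 shows that $m=o(n)$ is necessary when precisions are unrestricted. For SAA, the worst-case error is $\sqrt n$ up to logarithms when $m\le\sqrt n$, and it is polynomially larger when $m\ge n^{0.95}$. We have not determined the threshold between these two ranges. We also do not claim that the exponent $0.53$ is optimal, and our proof of it requires $m$ to be very large.

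## References

Ben-Tal, Aharon and Arkadi Nemirovski (2001). "On polyhedral approximations of the second-order cone". In: *Mathematics of Operations Research* 26.2, pp. 193–205.

Borst, Sander, Daniel Dadush, Sophie Huiberts, and Samarth Tiwari (2023). "On the integrality gap of binary integer programs with Gaussian data". In: *Mathematical Programming* 197.

Chen, Jiafeng, Lihua Lei, Timothy Sudijono, Liyang Sun, and Tian Xie (2025). "Compound selection decisions: An almost SURE approach". arXiv:2511.11862.

Derrida, Bernard, Vincent Hakim, and Jean Vannimenus (1992). "Effect of disorder on two-dimensional wetting". In: *Journal of Statistical Physics* 66.

Dyer, Martin and Alan Frieze (1989). "Probabilistic analysis of the multidimensional knapsack problem". In: *Mathematics of Operations Research* 14.1.

Gärtner, Bernd, Christian Helbling, Yoshiki Ota, and Takeru Takahashi (2013). "Large shadows from sparse inequalities". arXiv:1308.2495.

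Gärtner, Bernd, Martin Jaggi, and Clément Maria (2012). "An exponential lower bound on the complexity of regularization paths". In: *Journal of Computational Geometry* 3.1, pp. 168–195.

Giacomin, Giambattista, Hubert Lacoin, and Fabio Lucio Toninelli (2010). "Hierarchical pinning models, quadratic maps and quenched disorder". In: *Probability Theory and Related Fields* 147. arXiv:0711.4649.

Gupta, Vishal, Michael Huang, and Paat Rusmevichientong (GHR). "Technical note: Simplifying the analysis of the Stein-correction in the small-data, large-scale optimization regime". Manuscript.

Gupta, Vishal, Michael Huang, and Paat Rusmevichientong (2022). "Debiasing in-sample policy performance for small-data, large-scale optimization". In: *Operations Research*. arXiv:2107.12438.

Gupta, Vishal and Paat Rusmevichientong (2021). "Small-data, large-scale linear optimization with uncertain objectives". In: *Management Science* 67.1, pp. 220–241.

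Klee, Victor and George J. Minty (1972). "How good is the simplex algorithm?" In: *Inequalities III*. Academic Press, pp. 159–175.

Murty, Katta G. (1980). "Computational complexity of parametric linear programming". In: *Mathematical Programming* 19.1, pp. 213–219.

Yarotsky, Dmitry (2017). "Error bounds for approximations with deep ReLU networks". In: *Neural Networks* 94, pp. 103–114.
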